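\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ks}{\mathcal{K}}

\title{Equivalence of Model Transformations with Regular Paths and Monadic Recursion:\\
A Cutoff Dichotomy for To-One Multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A refactored model transformation should produce the same target as the original on every source model. Because target elements are created afresh, ``the same'' means isomorphic. This is a global condition, outside the reach of existing cutoff arguments for DSLTrans. Those arguments also exclude indirect links and negative application conditions.

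We determine when equivalence has a computable cutoff. Our transformations build target elements from tuples of source elements. Their conditions are Boolean combinations of equalities and of positive queries that may use regular paths and monadic recursion. For source metamodels with multiplicities $0..1$, $1..1$ and $0..*$, we prove a dichotomy. If the number of elements reachable from one element by to-one navigation is bounded, equivalence is decidable and has a computable cutoff. For every other metamodel it is undecidable, but it becomes decidable as soon as that number is bounded by assumption. In the decidable cases, equivalent transformations always have a finite certificate that produces the isomorphism for every input.

The positive result covers DSLTrans with indirect links and negative conditions, provided that injectivity and negation constrain only elements that identify the target elements concerned, and that an ambiguous backward link fires once per resolution. Without the restriction on injectivity, equivalence is undecidable already for two-layer local DSLTrans transformations.
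\end{abstract}

\section{Introduction}

Model transformations are maintained like other programs. Engineers split rules, move them between layers, and replace one navigation by another. After each change they need to know whether the transformation still does the same thing. A suite of contracts gives a partial answer. The full answer is \emph{equivalence}: the two versions produce isomorphic targets from every source model.

\textbf{DSLTrans}~\cite{barroca} restricts its expressiveness so that questions about all inputs can be answered. L\'ucio~\cite{lucio} recently proposed answering them by a \emph{cutoff}, a computable size beyond which no source model needs to be checked. His argument treats local transformations (the fragment F-LNR) and bounded positive properties. It keeps a small part of a counterexample and deletes the rest.

Equivalence resists this argument. An isomorphism need not respect trace links, so it may pair target elements that come from unrelated parts of the source. Whether one exists depends on global features such as connectivity. With indirect links, even a single rule firing depends on a path of unbounded length.

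\subsection{Previous Work on Equivalence}

Hull and Yoshikawa~\cite{hull} studied equivalence up to renaming of created objects for nonrecursive ILOG programs, and decided it for isolated object creation. Bonifati et al.~\cite{bonifati} proved NP-completeness for one conjunctive rule with one function symbol. They record the general nonrecursive case as a long-standing open question.

For path queries and monadic Datalog, equivalence is decidable when no objects are created~\cite{cglv,cgkv,courcelle91}. Boneva et al.~\cite{boneva} allow created objects, acyclic path queries and multiplicities, but compare outputs literally, identifiers included. To our knowledge, no earlier result decides isomorphism of arbitrary graph outputs for rules with recursive conditions, or identifies the metamodels for which this is possible.

\subsection{Contributions of This Paper}

We work with \emph{constructor transformations} (Definition~\ref{def:transformation}), which allow regular paths, monadic recursion, and negation of whole queries. Multiplicities are $0..1$, $1..1$ or $0..*$. The \emph{reach} of a model is the largest number of elements that can be reached from one element by to-one navigation.

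\begin{enumerate}
\item \textbf{A cutoff theorem for equivalence.} For every metamodel and every $c$, equivalence on all models of reach at most $c$ is decidable (Theorem~\ref{thm:cutoff}). These models have unbounded size, and paths along to-many associations have unbounded length.

\item \textbf{A dichotomy for metamodels.} Equivalence on all models is decidable exactly when the metamodel bounds the reach (Theorem~\ref{thm:dichotomy}).

\item \textbf{A normal form for isomorphisms.} On models of bounded reach, if isomorphisms exist for all inputs, then one finite table produces an isomorphism for each input (Theorem~\ref{thm:certificate}).

\item \textbf{Consequences for DSLTrans.} The cutoff theorem applies to a syntactic fragment F-EX, which admits indirect links and negative conditions and lets backward links fire once per resolution. For F-LNR as a whole, equivalence has no computable cutoff (Theorem~\ref{thm:dsltrans}).
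\end{enumerate}

\subsection{Paper Organization}

\begin{itemize}
\item Section~\ref{sec:example} gives an example, and Section~\ref{sec:fragment} defines the languages.
\item Section~\ref{sec:main} states the main theorems and their scope.
\item Sections~\ref{sec:recovery} and~\ref{sec:certificates} prove the positive results.
\item Section~\ref{sec:negative} proves the negative results.
\item Sections~\ref{sec:related}--\ref{sec:conclusion} cover related work, limitations and open problems.
\end{itemize}

\section{Running Example: Classes to Tables}
\label{sec:example}

The source metamodel has classes \texttt{Class} and \texttt{Attribute}. The association \texttt{super} between classes is many-to-many, and each attribute has exactly one \texttt{owner}. Every model has reach at most two.

The transformation $T_1$ first creates a table for each class. Its second layer matches classes $x,y$ with an indirect \texttt{super} link from $x$ to $y$, together with an attribute owned by $y$. It adds a column to the table of $x$.

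A refactoring $T_2$ splits this rule in two. One rule matches a direct link from $x$ to $y$. The other matches a direct link from $x$ to a third class and an indirect link from there to $y$. The two versions agree on tree-shaped hierarchies, but on a diamond $T_2$ creates a column twice. If the second rule instead matches an indirect link from $x$ to $y$ and forbids a direct one, the result is equivalent to $T_1$. Theorem~\ref{thm:cutoff} decides both comparisons.

Equivalent transformations can have different traces. A rule that matches an attribute fires as often as a rule that matches an attribute and its owner. The two matches coincide once we close them under to-one navigation. We will show that this closure can always be recovered from the outputs.

If \texttt{super} is given multiplicity $0..1$, the reach becomes unbounded. This change moves the metamodel to the undecidable side of the dichotomy.

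\section{The Transformation Fragment}
\label{sec:fragment}

\subsection{Foundational Definitions}

As in~\cite{lucio}, attributes have finite domains. A \emph{sort} is a concrete class together with a valuation of its attributes. A class with subclasses is then a set of sorts.

\begin{definition}[Metamodel and Model]
A \emph{metamodel} has finitely many sorts and associations. Each association $a$ has a set of source sorts and a set of target sorts. It can be navigated by two \emph{steps}, $a$ and $a^-$. Each step has multiplicity $0..*$, $0..1$ or $1..1$; in the last two cases it is \emph{to-one}.

A \emph{model} is a finite set of elements, each with one sort, and a set of well-typed links. For each step, every element whose sort is allowed at the start of the step has a number of successors within the multiplicity. A \emph{homomorphism} is a map preserving sorts and links.
\end{definition}

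\begin{definition}[Closure and Reach]
A set of elements is \emph{closed} if it contains all to-one successors of its members. We write $\cl(S)$ for the least closed set containing $S$. The \emph{reach} of a model is the maximum of $|\cl(x)|$ over its elements. A \emph{$c$-model} is a model of reach at most $c$.
\end{definition}

\begin{definition}[Deep and Shallow Metamodels]
A metamodel is \emph{deep} if some model has a path of to-one steps, through distinct elements, on which some step occurs twice. Otherwise it is \emph{shallow}.
\end{definition}

If a shallow metamodel has $t$ to-one steps, each element of $\cl(x)$ is reached from $x$ by a sequence of distinct steps. There are fewer than $3\cdot t!$ such sequences, so all models have reach at most $3\cdot t!$.

\subsection{Queries and Constructor Transformations}

\begin{definition}[Path Program and Query]
A \emph{path program} has finitely many \emph{derived} unary predicates, a finite automaton with state set $Z$, and finitely many rules. Each transition of the automaton is labelled by a step, a sort, or a derived predicate.

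Given a model $M$ and an interpretation of the derived predicates, the \emph{product graph} has vertex set $M\times Z$. A transition from $z$ to $z'$ labelled by a step gives an edge $(x,z)\to(y,z')$ whenever that step leads from $x$ to $y$. A transition with a unary label gives an edge $(x,z)\to(x,z')$ whenever $x$ satisfies the label. The atom $\Path_{z,z'}(x,y)$ holds if there is a directed path, possibly empty, from $(x,z)$ to $(y,z')$.

A \emph{query} is a conjunction of sort, link, derived and path atoms, with some of its variables existentially quantified. A rule has the form $p(x)\leftarrow q(x)$, where $p$ is derived and $q$ is a query. Derived predicates are interpreted by the least fixed point of the rules.
\end{definition}

Finite unions of queries include monadic Datalog queries and conjunctive two-way regular path queries. We use three immediate facts. Each query is a Datalog query, with path atoms as binary recursive predicates. Hence it is preserved by homomorphisms. It is also definable in monadic second-order logic (MSO), since reachability and monadic least fixed points are.

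\begin{definition}[Constructor Transformation]
\label{def:transformation}
Fix a path program. A \emph{condition} is a Boolean combination of queries and equalities between variables. A \emph{constructor transformation} $I$ consists of:
\begin{itemize}
\item finitely many constructors $\kappa$, each with an arity and a condition $\delta_\kappa(\bar x)$;
\item for each of finitely many target relations $R$, of arity $r\ge1$, and all constructors $\kappa_1,\dots,\kappa_r$, a condition $\varphi_{R,\kappa_1,\dots,\kappa_r}(\bar x_1,\dots,\bar x_r)$.
\end{itemize}
The elements of $I(M)$ are the terms $\kappa(\bar a)$ with $M\models\delta_\kappa(\bar a)$. Its relations are defined by the conditions $\varphi$. The \emph{support} of $\kappa(\bar a)$ is $\cl(\bar a)$.

Transformations $I$ and $J$ with the same target relations are \emph{equivalent} on a class of models if $I(M)\cong J(M)$ for every $M$ in the class.
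\end{definition}

Target classes and attribute values are unary relations. The isomorphism may ignore constructors and their arguments. By taking a disjoint union, we assume that $I$ and $J$ share one path program.

\subsection{The F-EX Fragment of DSLTrans}

A DSLTrans rule has a match pattern, an apply pattern, and backward links from apply elements to match elements~\cite{barroca,lucio}. A \emph{firing} consists of an injective match and a \emph{resolution}. The resolution assigns to each backward-linked apply element a type-compatible target element from an earlier layer, traced from the indicated source elements. The firing creates the remaining (\emph{fresh}) apply elements, traces them from all matched elements, and adds the apply links.

Every resolution gives a firing. Definition~3.4 of~\cite{lucio} instead requires each backward link to have a unique candidate. The two readings agree for \emph{unambiguous} transformations, in which no backward link ever has two candidates.

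We allow \emph{indirect links}, which match nonempty paths over a given set of associations. We also allow \emph{negative application conditions} (NACs), which forbid extending the match, injectively or not, to a larger source pattern.

A \emph{firing tree} for a rule records the following choices:
\begin{itemize}
\item sorts for its match elements, consistent with their types and guards;
\item for each backward-linked apply element, an earlier rule, a type-compatible fresh element of that rule, and a firing tree for that rule;
\item for each backward link, the match element of the chosen earlier rule that supplies the trace.
\end{itemize}
There are finitely many firing trees. The \emph{variables} of a tree are the match elements of all its rule occurrences, identified as the backward links prescribe. Its \emph{guard} is the conjunction of all sort atoms, match links and NACs, and of the inequalities between match elements of the same sort in one rule occurrence.

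A fresh apply element is \emph{named by} all variables of the tree. A backward-linked one is named by the variables of its subtree. A variable is \emph{exposed} for an apply link if it is among those naming one of the two ends.

\begin{definition}[F-EX Fragment]
A DSLTrans transformation is in \emph{F-EX} if, for every firing tree and every apply link of its root rule, the inequalities and NACs of the guard have only exposed free variables.
\end{definition}

An apply link with a fresh end always meets this requirement. So does every link of a NAC-free transformation in which the match elements of each rule have pairwise disjoint types. The transformations of Section~\ref{sec:example} are in F-EX.

\begin{lemma}[Compilation]
\label{lem:compile}
From a transformation in F-EX one can compute a constructor transformation with isomorphic outputs.
\end{lemma}

\begin{proof}
By induction on layers, the firings of a rule correspond bijectively to pairs of a firing tree and an assignment satisfying its guard. Indeed, a resolved element has exactly one creating firing, and injectivity of that firing determines which match element supplies each trace.

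Take one constructor for each firing tree and each fresh element of its root rule, with the guard as its condition. The tree determines the class and attribute values of the created element.

A target link is present if some firing creates it. This is a finite disjunction over trees and apply links. Each disjunct equates the exposed variables with the arguments of the two ends, asserts the guard, and existentially quantifies the other variables. In F-EX, the inequalities and NACs can be moved outside the quantifiers. What remains inside is a query, and each NAC is a conjunction of negated queries.
\end{proof}

\section{The Cutoff Dichotomy}
\label{sec:main}

\subsection{Theorem Statements}

A number $K$ is a \emph{cutoff} for $I,J$ on a class of models if equivalence on the members with at most $K$ elements implies equivalence on the class.

\begin{theorem}[Cutoff Theorem for Equivalence]
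\label{thm:cutoff}
Given a metamodel, a number $c\ge1$ and constructor transformations $I,J$, it is decidable whether $I$ and $J$ are equivalent on $c$-models. A cutoff is computable from the size of this input. If they are equivalent, one can construct an algorithm that finds an isomorphism $I(M)\to J(M)$ for each $c$-model $M$ in time polynomial in $|M|$.
\end{theorem}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Fix a metamodel with multiplicities among $0..1$, $1..1$ and $0..*$, and consider equivalence of constructor transformations on all its models.
\begin{enumerate}
\item If the metamodel is shallow, equivalence is decidable and has a computable cutoff.
\item If it is deep, equivalence is undecidable and has no computable cutoff. This holds even without path atoms and derived predicates.
\end{enumerate}
\end{theorem}

\begin{theorem}[DSLTrans]
\label{thm:dsltrans}
Theorem~\ref{thm:cutoff} and Theorem~\ref{thm:dichotomy}(1) hold for F-EX. In contrast, equivalence of unambiguous two-layer F-LNR transformations with at most seven match elements per rule is undecidable in each of these settings:
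\begin{enumerate}
\item over a fixed deep source metamodel, with both transformations in F-EX;
\item over a fixed source metamodel in which every multiplicity is $0..*$.
\end{enumerate}
\end{theorem}

\subsection{Significance}

Equivalence asserts that for every input there is some bijection between two large graphs. On a shallow metamodel this assertion is always witnessed by a finite table. On a deep metamodel it can express that a machine does not halt. The boundary lies in the metamodel: recursive navigation in the rules preserves decidability, while one recursive to-one reference destroys it. For a deep metamodel, such as one with nested packages, Theorem~\ref{thm:cutoff} still covers all models up to any chosen reach.

Any closed condition can also be assumed as a well-formedness constraint. Adding it to every $\delta_\kappa$ makes both outputs empty where it fails. Acyclicity of inheritance or containment can be imposed in this way.

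Constant-free nonrecursive ILOG is a special case that uses neither recursion nor negation. Represent each input tuple by an element with $1..1$ references to values, which gives a shallow metamodel. Unfold the rules, take one constructor for each shape of term, and mark copied values by a unary relation. By Theorem~\ref{thm:recovery} below, the isomorphisms can be chosen to fix all values. Our equivalence is then the one studied in~\cite{hull,bonifati}.

\subsection{Claim Boundary}

\begin{description}
\item[What is proved:] A complete classification, for constructor transformations, of the metamodels with the three stated multiplicities.
\item[What is not claimed:] Multiplicities such as $1..*$ are not covered. Neither is negation or inequality inside a query, nor the transitive closure of an arbitrary binary query. We give no closed formula for the cutoff.
\item[What transfers to DSLTrans:] The positive results transfer to F-EX. The negative half of the dichotomy uses constructors that backward links may be unable to address. For DSLTrans itself we prove undecidability only for the two metamodels of Theorem~\ref{thm:dsltrans}.
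\end{description}

\section{Recovering Supports from Outputs}
\label{sec:recovery}

We first replace arbitrary isomorphisms by ones that preserve supports. The proof duplicates source elements and counts.

\subsection{Symmetric Structures}

Let $V$ be a finite set. A \emph{token} of colour $v\in V$ is a pair $(v,i)$ with $i\in\{1,2,\dots\}$. Let $G$ be the group of colour-preserving permutations of tokens.

A \emph{symmetric structure} $X$ is a relational structure whose elements are labelled tuples of tokens, and on which $G$ acts by automorphisms. There are finitely many labels, and each label fixes the length of its tuples. For $w\in\Nat^V$, let $X_w$ be the substructure induced on the elements that use only tokens $(v,i)$ with $i\le w_v$. Coordinates of $w$ may be zero. We compare vectors coordinatewise and write $\mathbf 1$ for the all-ones vector.

\begin{lemma}[Polynomial Counts]
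\label{lem:count}
Let $D\subseteq X^{n+m}$ be $G$-invariant. For each $\bar x\in X^n$ there is a polynomial $p_{\bar x}$, depending only on the $G$-orbit of $\bar x$, such that
\[
 p_{\bar x}(w)=|\{\bar y\in X_w^m:(\bar x,\bar y)\in D\}|
 \qquad\text{whenever }\bar x\in X_w^n .
\]
In particular, for $n=0$, the size of $D\cap X_w^m$ is a polynomial on all of $\Nat^V$.
\end{lemma}

\begin{proof}
The orbit of a tuple is determined by its labels, the colours of its tokens and the equalities among them. So $D$ is a finite union of orbits. Consider one that contains some $(\bar x,\bar y)$. Suppose $\bar x$ uses $a_v$ tokens of colour $v$, and $\bar y$ uses $b_v$ further ones. This orbit contributes
$\prod_{v}\prod_{j=0}^{b_v-1}(w_v-a_v-j)$.
\end{proof}

\begin{lemma}[Alignment]
\label{lem:align}
Let $X,Y$ be symmetric structures with $X_t\cong Y_t$ for all $t\ge\mathbf 1$. For all $u\le w$ in $\Nat^V$, some isomorphism $X_w\to Y_w$ maps $X_u$ onto $Y_u$.
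\end{lemma}

\begin{proof}
A polynomial that vanishes at all $t\ge\mathbf 1$ is zero. Hence $|X_t|=|Y_t|$ for every $t\in\Nat^V$.

Let the $n$-tuple $\bar a$ list $X_u$, and let $\bar b$ list the rest of $X_w$. In $X$ or $Y$, call $\bar y$ an \emph{extension} of $\bar x$ if $(\bar a,\bar b)\mapsto(\bar x,\bar y)$ is an isomorphism from $X_w$ onto an induced substructure. Lemma~\ref{lem:count} assigns to each $n$-tuple $\bar x$ of $X$ or $Y$ a polynomial $p_{\bar x}$ that counts its extensions. Only finitely many polynomials occur. Let $\Delta\ne0$ be the product of the differences of all pairs of distinct ones.

Put $p=p_{\bar a}$ and
\[
 N^X(t)=|\{\bar x\in X_t^n:p_{\bar x}=p\}|,\qquad
 N^Y(t)=|\{\bar x\in Y_t^n:p_{\bar x}=p\}|.
\]
By Lemma~\ref{lem:count}, both are polynomials on all of $\Nat^V$. If $\Delta(t)\ne0$, then $N^X(t)$ is the number of $n$-tuples that have exactly $p(t)$ extensions in $X_t$, and likewise for $Y$. This number is an isomorphism invariant. So $\Delta\cdot(N^X-N^Y)$ vanishes at all $t\ge\mathbf 1$, and therefore $N^X=N^Y$.

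Now $N^Y(u)=N^X(u)\ge1$, so some $\bar x\in Y_u^n$ has $p_{\bar x}=p$. Since $\bar b$ extends $\bar a$, we have $p(w)\ge1$. Thus $\bar x$ has an extension in $Y_w$. We obtain an embedding $X_w\to Y_w$ that maps $X_u$ into $Y_u$. By the equality of sizes, it is onto $Y_w$ and maps $X_u$ onto $Y_u$.
\end{proof}

\subsection{Duplication under Multiplicities}

\begin{theorem}[Support Recovery]
\label{thm:recovery}
If $I$ and $J$ are equivalent on $c$-models, then every $c$-model $M$ has an isomorphism $I(M)\to J(M)$ that preserves the support of each element.
\end{theorem}

\begin{proof}
Let $V$ be the set of elements of $M$. For $w\ge\mathbf 1$, define $M[w]$ as follows. Its elements are the pairs $(x,h)$, where $x\in V$ and $h$ assigns to each $v\in\cl(x)$ a number in $\{1,\dots,w_v\}$. The sort of $(x,h)$ is that of $x$. There is an $a$-link from $(x,h)$ to $(y,g)$ if $M$ has one from $x$ to $y$ and, in case $a$ or $a^-$ is to-one, $h$ and $g$ agree on their common domain.

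If a to-one step leads from $x$ to $y$, then $(x,h)$ has exactly one successor under it, namely $(y,h|_{\cl(y)})$. Hence $M[w]$ is a $c$-model. Also $M[\mathbf 1]\cong M$. Define the infinite structure $M[\omega]$ in the same way, with no upper bound on the numbers.

Applying a map $\theta_v$ to the number $h(v)$, for each $v$, gives a homomorphism. So $M[w]$ is a retract of $M[\omega]$. It follows that queries, and hence conditions, have the same value in both on tuples from $M[w]$.

Regard $(x,h)$ as the tuple of tokens $(v,h(v))$, labelled by $x$. Then $X=I(M[\omega])$ and $Y=J(M[\omega])$ are symmetric structures. For $w\ge\mathbf 1$ we have
\[
 X_w=I(M[w])\cong J(M[w])=Y_w .
\]

For $v\in V$, let $U_v$ be the $G$-invariant unary relation ``uses no token of colour $v$''. Within $X_w$ it defines $X_u$, where $u$ is $w$ with coordinate $v$ set to zero. By Lemma~\ref{lem:align}, the expansions $(X,U_v)$ and $(Y,U_v)$ again satisfy the hypothesis of that lemma. We may therefore add all the relations $U_v$, one at a time.

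At $w=\mathbf 1$ we get an isomorphism $I(M)\to J(M)$ that preserves every $U_v$. An element lies in $U_v$ exactly when $v$ is outside its support.
\end{proof}

\section{Finite Certificates for Equivalence}
\label{sec:certificates}

Fix the metamodel, $c$, $I$ and $J$. Let $k$ bound the arities of the constructors, and let $r\ge1$ bound those of the target relations. A support has at most $kc$ elements.

A support-preserving isomorphism makes one of boundedly many choices for each support. We use Ramsey theory to make these choices uniform. The difficulty is recursion. A Ramsey construction glues many copies of a model together, and a long path through several copies could change the answers to queries inside one of them. We prevent this by making the strongly connected components of the product graph part of the structure.

\subsection{Enriched Models}

For a query $q$, let $q^\sharp$ be obtained by replacing each atom $\Path_{z,z'}(x,y)$ with
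\[
 \exists u,v\;\bigl(f_z(x)=u\ \wedge\ u\sqsubseteq v\ \wedge\ f_{z'}(y)=v\bigr).
\]

\begin{definition}[Enriched Model]
An \emph{enriched model} $N$ consists of an underlying $c$-model $M$, an arbitrary interpretation of the derived predicates, a finite partial order $(P,\sqsubseteq)$ disjoint from $M$, and maps $f_z\colon M\to P$ for $z\in Z$. We require:
\begin{description}
\item[E1:] each edge $(x,z)\to(y,z')$ of the product graph has $f_z(x)\sqsubseteq f_{z'}(y)$;
\item[E2:] for each rule $p(x)\leftarrow q(x)$, every element satisfying $q^\sharp$ lies in $p$.
\end{description}
The \emph{vertices} of $N$ are the members of $M\cup P$. They carry a linear order $\le$ that extends $\sqsubseteq$.
\end{definition}

Every $c$-model $M$ has a \emph{canonical enrichment} $\widehat M$, unique up to the choice of $\le$. It uses the least fixed point, and $P$ is the set of strongly connected components of the product graph, ordered by reachability.

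\begin{lemma}[Over-Approximation]
\label{lem:over}
If $q(\bar a)$ holds in the underlying model of $N$, then $q^\sharp(\bar a)$ holds in $N$. In a canonical enrichment the converse also holds.
\end{lemma}

\begin{proof}
Induct on the stages of the fixed point. Suppose the derived facts obtained so far hold in $N$. Then E1 and transitivity show that every path atom true at this stage implies its replacement. By E2, the next derived facts hold in $N$. The second statement holds by construction.
\end{proof}

A \emph{pattern} is a conjunction of sort, link and derived atoms and atoms $f_z(x)=u$ and $u\sqsubseteq v$, with some of its variables existentially quantified. Patterns do not mention $\le$. Choose $\ell\ge1$ so that $q^\sharp$ has at most $\ell$ atoms for every query $q$ occurring in $I$, $J$ or a rule. Let $\Qs$ be the set of patterns with at most $\ell$ atoms. It is finite up to renaming. The \emph{Boolean type} of $N$ is the set of patterns in $\Qs$ without free variables that hold in $N$.

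Let $L$ be the language with the symbol $\le$, a relation $R_q$ for each $q\in\Qs$ with free variables, and a partial unary function for each to-one step and each $f_z$. An enriched model $N$ gives an $L$-structure $N^+$, in which $R_q$ is the set of tuples satisfying $q$. Substructures must be closed under the functions. For a Boolean type $\beta$, let $\Ks_\beta$ be the class of $L$-structures that embed in $N^+$ for some enriched model $N$ of Boolean type $\beta$.

The \emph{sum} of a family of structures in the vocabulary of patterns is their union, with $\sqsubseteq$ replaced by its transitive closure. Tuples in the next lemma may be empty.

\begin{lemma}[Splitting]
\label{lem:split}
Let $N$ be the sum of $N_1$ and $N_2$, whose relations $\sqsubseteq$ are transitive and agree on $S=N_1\cap N_2$. Suppose that every $q\in\Qs$ true in $N_2$ of a tuple from $S$ is true of it in $N_1$. Then every $q\in\Qs$ true in $N$ of a tuple from $N_1$ is true of it in $N_1$.
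\end{lemma}

\begin{proof}
A shortest chain witnessing $u\sqsubseteq v$ in $N$ alternates between the summands. A middle step would have both ends in $S$, so it could be merged with its neighbours. Thus the chain has one step, or one step in each summand.

Take an assignment satisfying $q$. Split each atom that needs two steps, using a new variable. Every atom now holds in a summand, and at most $\ell$ of them fail in $N_1$. These form a pattern $q_2\in\Qs$, in which we leave free the variables assigned to $S$.

The pattern $q_2$ holds in $N_2$, and hence in $N_1$. Variables assigned to $N_2\setminus S$ occur only in $q_2$. Reassigning them to the witnesses in $N_1$ satisfies all atoms in $N_1$.
\end{proof}

\begin{lemma}[Amalgamation]
\label{lem:amalgam}
The class $\Ks_\beta$ has strong amalgamation: two members that intersect in a common, possibly empty, substructure are substructures of one member.
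\end{lemma}

\begin{proof}
Realize the two members inside $N_1^+$ and $N_2^+$, chosen to meet only in the common substructure $S$. Let $N$ be the sum of $N_1$ and $N_2$. The two linear orders agree on $S$, so they extend to a linear order on $N$. That order contains $\sqsubseteq$, which is therefore a partial order.

Since $S$ is closed on both sides, no vertex gains a to-one successor or a second value of $f_z$. So the underlying structure is a $c$-model. Each edge of the product graph lies in a summand, which gives E1. Lemma~\ref{lem:split} applies in both directions. It shows that $N$ satisfies E2, has Boolean type $\beta$, and contains $N_1^+$ and $N_2^+$ as substructures of $N^+$.
\end{proof}

\subsection{A Ramsey Theorem for Enriched Models}

All structures in this subsection are finite. An $L$-structure is \emph{irreducible} if it is not the union of two proper substructures in such a way that every related tuple lies in one of them. Examples are linearly ordered structures, the closure of one vertex, and the closure of a related tuple. A \emph{homomorphism-embedding} is a homomorphism whose restriction to each irreducible substructure is an embedding.

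A class $\Ks$ is \emph{Ramsey} if for all $A,B\in\Ks$ and all $h$ there is $C\in\Ks$ with the following property. Whenever the copies of $A$ in $C$ are coloured with $h$ colours, some copy of $B$ has all its copies of $A$ in one colour. We use the following result, which combines Theorems~2.1 and~2.3 of the arXiv version of~\cite{hn}.

\begin{theorem}[Hubi\v cka and Ne\v set\v ril]
\label{thm:hn}
Let $\Ks$ be a class of linearly ordered $L$-structures that is closed under isomorphisms and substructures and has strong amalgamation. Suppose that for every linearly ordered $L$-structure $C_0$ there is $n$ such that an $L$-structure $C$ has a homomorphism-embedding into a member of $\Ks$ whenever:
\begin{enumerate}
\item[(i)] $C$ has a homomorphism-embedding into $C_0$;
\item[(ii)] every irreducible substructure of $C$ is in $\Ks$;
\item[(iii)] every substructure of $C$ with at most $n$ vertices has a homomorphism-embedding into a member of $\Ks$.
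\end{enumerate}
Then $\Ks$ is Ramsey.
\end{theorem}

\begin{lemma}[Ramsey Property]
\label{lem:ramsey}
Each class $\Ks_\beta$ is Ramsey.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:amalgam}, only the last hypothesis of Theorem~\ref{thm:hn} needs checking. Given $C_0$, put
\[
 n=2\ell\,(|C_0|+1)\cdot c\,(|Z|+1).
\]
Let $C$ be nonempty and satisfy (i)--(iii), and let $\pi\colon C\to C_0$ be the map in (i). By (ii), the closure of a vertex of $C$ has at most $c(|Z|+1)$ vertices.

For each irreducible substructure $E$ of $C$, choose an enriched model $N_E$ of Boolean type $\beta$ such that $E$ is a substructure of $N_E^+$. Call these models \emph{blocks}. The vertices of $N_E\setminus E$ are chosen outside $C$ and outside all other blocks. Let $N$ be the sum of the blocks. It contains every vertex of $C$. We show that $N$ is an enriched model and that the inclusion $C\to N^+$ is a homomorphism-embedding.

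\medskip\noindent\textbf{Step 1: The order.}
The union of the strict linear orders of the blocks is acyclic. In a shortest cycle, consecutive steps lie in different blocks, so all vertices lie in $C$. Each step then increases within some $E$, and $\pi$ sends it to a strictly increasing step in $C_0$. This is impossible. Extend the union to a linear order on $N$. It contains $\sqsubseteq$, so $\sqsubseteq$ is a partial order.

The same reasoning applies to a shortest chain witnessing $u\sqsubseteq v$, each of whose steps lies in a block. Its inner vertices lie in $C$, and their images under $\pi$ strictly increase. So it has at most $|C_0|+1$ steps.

\medskip\noindent\textbf{Step 2: No new facts on irreducible substructures.}
We claim that if $q\in\Qs$ holds in $N$ of a possibly empty tuple $\bar a$ from an irreducible $E$, then it holds of $\bar a$ in $N_E$.

Take a satisfying assignment and replace each $\sqsubseteq$-atom by a shortest chain. This gives at most $\ell(|C_0|+1)$ facts, each true in a block. Suppose for the moment that they can be divided into \emph{pieces} such that each piece has at most $\ell$ facts, each piece lies in one block, and different pieces share only vertices of $C$.

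Read a piece as a pattern $q_j\in\Qs$ whose free variables stand for its vertices $\bar c_j$ in $C$. Then $R_{q_j}(\bar c_j)$ holds in $C$, or $q_j\in\beta$ if $\bar c_j$ is empty. Let $C'$ be the closure in $C$ of all the $\bar c_j$. It contains $\bar a$ and has at most $n$ vertices. By (iii), there is a homomorphism-embedding $g\colon C'\to(N')^+$ for some enriched model $N'$ of Boolean type $\beta$.

Each $q_j$ holds of $g(\bar c_j)$ in $N'$. Combining the witnesses and using transitivity shows that $q$ holds of $g(\bar a)$ in $N'$. If $\bar a$ is empty, then $q\in\beta$, as required. Otherwise the closure of $\bar a$ is a substructure of $E$, so it is linearly ordered and irreducible. The map $g$ is an embedding on it. Hence $R_q(\bar a)$ holds in $E$, as required.

It remains to find the pieces. First let $q$ be the atom $u\sqsubseteq v$ with both variables free. Then all vertices of the chain lie in $C$, and each step is a piece. So, for every irreducible $E'$, the relations $\sqsubseteq$ of $N$ and $N_{E'}$ agree on $E'$.

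It follows that a shortest chain uses each block at most once. If it used $N_{E'}$ twice, the part in between would join two vertices of $E'$, and the whole stretch would be a single step of $N_{E'}$. For general $q$, each atom therefore contributes at most one fact to each block. We take one piece per block. This proves the claim.

\medskip\noindent\textbf{Step 3: The sum is an enriched model.}
Each $E$ is closed in both $C$ and $N_E$. So all blocks containing a vertex agree on its to-one successors and its values under the $f_z$. They also agree on its sort and derived predicates, which are among the relations $R_q$. Hence the underlying structure of $N$ is a $c$-model, and E1 holds.

For E2, apply Lemma~\ref{lem:split} with $N_1=N_E$ and with $N_2$ the restriction of $N$ to the complement of $N_E\setminus E$. Step~2 supplies the hypotheses. So a rule body $q^\sharp$ that is true in $N$ at an element of $N_E$ is already true there in $N_E$, where the head holds. Step~2 also shows that $N$ has Boolean type $\beta$.

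\medskip\noindent\textbf{Step 4: The inclusion.}
Every related tuple of $C$ lies in some irreducible $E$, so the inclusion $C\to N^+$ is a homomorphism. On each $E$ it reflects the relations $R_q$ by Step~2, and the domains of the functions by Step~3. It reflects $\le$ because $E$ is linearly ordered. So it is a homomorphism-embedding.
\end{proof}

\subsection{Computing the Types}

For a closed set $S$ in a $c$-model $M$ with canonical enrichment $\widehat M$, put
$\widehat S=S\cup\{f_z(x):x\in S,\ z\in Z\}$.
The \emph{type} of $S$ is the isomorphism type of the substructure $\widehat S$ of $\widehat M^+$, together with the Boolean type of $\widehat M$.

\begin{lemma}[Effective Types]
\label{lem:types}
For every $s$, the set of types of closed sets with at most $s$ elements is finite and computable.
\end{lemma}

\begin{proof}
Finiteness is clear. Every linear order on $\widehat S$ that extends $\sqsubseteq$ extends to such an order on $\widehat M$. So it suffices to compute the types without $\le$.

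In $\widehat M$, each vertex of $P$ has the form $f_z(x)$. We can therefore replace a pattern variable ranging over $P$ by a source variable and a choice of state. An atom $\sqsubseteq$ becomes a path atom, and an equality in $P$ becomes two opposite path atoms. Each pattern thus becomes a finite union of queries. Consequently, the unordered type of $S$ is determined by the values of a computable finite list of queries on tuples from $S$. We must decide which assignments of values are realized by a closed set in a $c$-model.

Suppose $(M,S)$ realizes an assignment. Write the queries as a Datalog program with at most $v$ variables per rule, and choose a derivation tree for each true instance. Join these trees under a new root. Give the root the bag $S$. Give each rule application the bag obtained by closing $S$ together with the elements it uses. Each bag has at most $s+vc$ elements.

Take disjoint copies of the submodels induced on the bags, and glue adjacent copies along the intersection of their bags. These intersections are closed. So the result $M'$ is a $c$-model in which $S$ is closed, and it has treewidth at most $s+vc$. The chosen derivations are valid in $M'$. False instances remain false, because the natural map $M'\to M$ is a homomorphism fixing $S$. Hence $(M',S)$ realizes the same assignment.

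Being a $c$-model with a closed set that realizes a given assignment is an MSO property. Satisfiability of MSO sentences on finite structures of a given treewidth is decidable~\cite{courcelle90}.
\end{proof}

\subsection{Certificates}

The \emph{code} of a target element $\kappa(\bar a)$ consists of $\kappa$ and the positions of the entries of $\bar a$ in its ordered support. By Lemma~\ref{lem:over}, the type of $S$ determines the codes of the elements of $I(M)$ and of $J(M)$ with support $S$.

\begin{definition}[Certificate]
A \emph{certificate} assigns, to each type of a closed set of size at most $kc$, a bijection from its $I$-codes to its $J$-codes. For each canonical enrichment $\widehat M$ it induces a bijection $I(M)\to J(M)$. The certificate is \emph{valid} if all these bijections are isomorphisms.
\end{definition}

The order cannot be omitted. For distinct $x,y$, let both transformations create $\kappa(x,y)$ and $\lambda(x,y)$. Let $I$ and $J$ join these elements into the undirected four-cycles
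\[
 \kappa(x,y),\ \lambda(x,y),\ \kappa(y,x),\ \lambda(y,x)
 \qquad\text{and}\qquad
 \kappa(x,y),\ \kappa(y,x),\ \lambda(y,x),\ \lambda(x,y),
\]
respectively. They are equivalent. Exchanging $x$ and $y$ sends each vertex to its opposite in the first cycle and to a neighbour in the second. So no isomorphism commutes with the exchange.

\begin{lemma}[Checking]
\label{lem:check}
Validity of a certificate is decidable. Moreover, a certificate is valid if it induces isomorphisms on some family of canonical enrichments that realizes every type of a closed set of size at most $rkc$.
\end{lemma}

\begin{proof}
Take at most $r$ target elements, and let $U$ be the union of their supports. It is closed and has at most $rkc$ elements. Its type determines the types of its closed subsets, and so the action of the certificate on elements with support in $U$. By Lemma~\ref{lem:over}, it also determines the target relations on these elements and on their images. So validity is one finite test for each type listed by Lemma~\ref{lem:types}.
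\end{proof}

\begin{theorem}[Certificate Theorem]
\label{thm:certificate}
The transformations $I$ and $J$ are equivalent on $c$-models if and only if they have a valid certificate.
\end{theorem}

\begin{proof}
A valid certificate gives equivalence by definition. Assume equivalence. We construct the certificate separately for each Boolean type $\beta$ of a canonical enrichment.

Choose canonical enrichments $\widehat M_1,\dots,\widehat M_m$ of Boolean type $\beta$ that realize all types with Boolean part $\beta$ of closed sets of size at most $rkc$. By Lemma~\ref{lem:amalgam}, the structures $\widehat M_i^+$ embed in one $B\in\Ks_\beta$.

As colours we use the finitely many partial bijections between codes. Apply Lemma~\ref{lem:ramsey} successively, once for each type of a closed set of size at most $kc$. We obtain an enriched model $N$ with the following property. For every colouring of the substructures of $N^+$ having these types, there is a copy of $B$ on which the colour depends only on the type.

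The underlying model $M$ of $N$ is a $c$-model. Theorem~\ref{thm:recovery} gives a support-preserving isomorphism $\phi\colon I(M)\to J(M)$. Each substructure to be coloured is generated by a closed set $S\subseteq M$. Colour it by the bijection of codes that $\phi$ induces on the elements with support $S$, using the order of $N$. The resulting copy of $B$ gives embeddings $e_i\colon\widehat M_i^+\to N^+$, and one colour $\Gamma(t)$ for each type $t$.

The enrichment $N$ need not be canonical. Nevertheless, for every query $q$ of $I$ or $J$ and every tuple $\bar a$ from $M_i$,
\begin{align*}
 M_i\models q(\bar a)
 &\ \Longrightarrow\ M\models q(e_i\bar a)
 \ \Longrightarrow\ N\models q^\sharp(e_i\bar a)\\
 &\ \Longrightarrow\ \widehat M_i\models q^\sharp(\bar a)
 \ \Longrightarrow\ M_i\models q(\bar a).
\end{align*}
The first implication is preservation under homomorphisms. The third holds because $e_i$ reflects $R_{q^\sharp}$, or, for empty $\bar a$, because the Boolean types agree. The other two are Lemma~\ref{lem:over}.

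So $e_i$ preserves all conditions of $I$ and $J$ in both directions. It also preserves closures and the order. It therefore identifies $I(M_i)$ with the substructure of $I(M)$ on the elements with support in $e_i(M_i)$, and it preserves codes. The same holds for $J$.

Hence $\Gamma(t)$ is a bijection from the $I$-codes of $t$ to its $J$-codes. The map that $\Gamma$ induces on $\widehat M_i$ is a restriction of $\phi$, and so it is an isomorphism. Combining all $\beta$ and applying Lemma~\ref{lem:check} gives a valid certificate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
Compute the types and test each of the finitely many certificates. By Theorem~\ref{thm:certificate}, this decides equivalence.

For the cutoff, run this procedure on all inputs up to the given size. For each inequivalent pair, find a smallest counterexample by enumeration. Take the largest size found, or zero if there is none.

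Finally, fix a valid certificate. A canonical enrichment of $M$, the types of all supports, and the induced bijection can be computed in time polynomial in $|M|$.
\end{proof}

Taking $c=3\cdot t!$, where $t$ is the number of to-one steps, proves Theorem~\ref{thm:dichotomy}(1). Lemma~\ref{lem:compile} then gives the first sentence of Theorem~\ref{thm:dsltrans}.

\section{Where No Cutoff Exists}
\label{sec:negative}

A computable cutoff would give a decision procedure, so it suffices to prove undecidability.

\subsection{Isomorphism Detects Connectivity}

Let $H$ be a labelled directed graph with \emph{start} vertices and \emph{stop} vertices. Components are always taken without regard to direction. For $\epsilon\in\{0,1\}$, let $H^\epsilon$ consist of two disjoint copies of $H$, numbered $0$ and $1$. Mark the start vertices in copy $0$ and the stop vertices in copy $\epsilon$. The numbers of the copies are not part of the structure.

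\begin{lemma}[Two Copies]
\label{lem:two}
We have $H^0\cong H^1$ if and only if no component of $H$ contains both a start vertex and a stop vertex. This remains true if the same unmarked isolated vertices are added to $H^0$ and $H^1$.
\end{lemma}

\begin{proof}
If no component contains both, exchange the two copies of each component that has a stop vertex. Otherwise $H^0$ has a component with both marks, while $H^1$ has none.
\end{proof}

We reduce from deterministic two-counter machines. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if not. It is undecidable whether the run from $(q_0,0,0)$ reaches $(q_h,0,0)$, where the state $q_h$ has no instruction~\cite{minsky}. We call this \emph{halting}.

Each configuration has at most one successor, and $(q_h,0,0)$ has none. So the property of reaching $(q_h,0,0)$ is preserved by transitions in both directions. The machine therefore halts exactly when $(q_0,0,0)$ and $(q_h,0,0)$ lie in one component of the configuration graph.

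\subsection{Deep Metamodels}

\begin{lemma}[Long Cycles]
\label{lem:cycle}
For every deep metamodel there is a sequence of to-one steps whose composite partial function $F$ has, for each $n\ge3$, a cycle of length $n$ in some model.
\end{lemma}

\begin{proof}
Take a model with a to-one path through distinct elements $v_0,\dots,v_m$, where $m\ge2$, whose first and last steps are the same step $s$. Take $n$ copies, indexed by $i$ modulo $n$. In each copy delete the first and last links of the path. Add links so that $s$ leads
\[
 \text{from }(v_{m-1},i)\text{ to }(v_1,i+1)
 \qquad\text{and}\qquad
 \text{from }(v_0,i+1)\text{ to }(v_m,i).
\]
The new links are well typed, and every element keeps its number of successors under each step. So the result is a model. The composite $F$ of the steps from $v_1$ to $v_m$ sends $(v_1,i)$ to $(v_1,i+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(2)]
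Take $F$ from Lemma~\ref{lem:cycle}. The statement $F(x)=y$ is a query with link atoms only. Given a machine and a model $M$, let $H(M)$ have the vertices $(q,x_1,x_2,z)$, where $q$ is a state and $x_1,x_2,z\in M$. An instruction on counter $j$ gives edges that update the state and act as follows, leaving the other coordinates unchanged:
\begin{itemize}
\item an increment replaces $x_j$ by any $x'\ne z$ with $F(x')=x_j$;
\item the zero branch requires $x_j=z$;
\item the decrement branch requires $x_j\ne z$ and replaces $x_j$ by $F(x_j)$, if defined.
\end{itemize}
The start vertices are all $(q_0,z,z,z)$, and the stop vertices are all $(q_h,z,z,z)$. The map $M\mapsto H(M)^\epsilon$ is a constructor transformation $I_\epsilon$ with two ternary constructors per state.

Let $d_z(x)$ be the least $i\ge0$ with $F^i(x)=z$, or $\infty$ if there is none. Give a vertex the value $(q,d_z(x_1),d_z(x_2))$. If one end of an edge has finite counters, so does the other, and their values form a transition of the machine. So a component containing a start vertex and a stop vertex implies halting.

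Conversely, a halting run with counters below $n$ gives such a component in a model with an $F$-cycle of length $n$. By Lemma~\ref{lem:two}, $I_0$ and $I_1$ are equivalent exactly when the machine does not halt.
\end{proof}

\subsection{Local DSLTrans Transformations}

\begin{proof}[Proof of Theorem~\ref{thm:dsltrans}(1) and (2)]
The source has concrete classes $A_0,A_1,Z_1,Z_2,P_1,P_2$ under a common abstract class. Four associations $\mathit{twin}$, $\mathit{val}_1$, $\mathit{val}_2$ and $\mathit{pred}$ go from that class to itself. A \emph{$j$-node} is an element of $Z_j$ or $P_j$. A \emph{pair} is $(h_0,h_1)$ with $h_i$ of class $A_i$ and a $\mathit{twin}$ link from $h_0$ to $h_1$. Its $j$-th counter is a $j$-node reached from $h_0$ by $\mathit{val}_j$.

\medskip\noindent\textbf{Part (1).}
Give multiplicity $0..1$ to the four forward steps and to $\mathit{twin}^-$. The metamodel is deep, and pairs are disjoint. We define $T_\epsilon$ for a given machine.

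Layer~1 matches one element $h$ of $A_0$ or $A_1$. For each state $q$ it creates an element $D_q(h)$ of a target class $D_q$. Backward links to these elements are unambiguous. Layer~2 has rules for each branch of an instruction on counter $j$ leading from $q$ to $q'$:
\begin{itemize}
\item An increment matches pairs $(h_0,h_1)$ and $(h'_0,h'_1)$ with the same other counter. Their $j$-th counters $x,x'$ satisfy $x'\in P_j$ and $\mathit{pred}(x',x)$.
\item A decrement matches the same pattern with the two pairs exchanged.
\item A zero branch matches one pair whose $j$-th counter is in $Z_j$. Here $h'_i=h_i$.
\end{itemize}
For $i=0,1$, each firing creates a fresh element of class $\mathit{Step}$, with a link from $D_q(h_i)$ and a link to $D_{q'}(h'_i)$. A \emph{marking rule} matches a pair whose counters lie in $Z_1$ and $Z_2$. It adds a $\mathit{start}$ loop to $D_{q_0}(h_0)$ and a $\mathit{stop}$ loop to $D_{q_h}(h_\epsilon)$.

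Each rule matches at most seven elements. The links of the instruction rules have a fresh end, and the guard of the marking rule has no inequalities. So $T_\epsilon$ is in F-EX.

Apart from isolated elements created for unpaired source elements, $T_\epsilon(M)$ has the form $H^\epsilon$ for a graph $H$ independent of $\epsilon$. Give elements of $Z_j$ the value $0$. Give $x\in P_j$ the number of $\mathit{pred}$ links that lead from it, through $P_j$, into $Z_j$, or $\infty$ if this never happens. As in the previous proof, a $\mathit{Step}$ element with finite counter values on one side represents a transition. So a component with both marks implies halting.

Conversely, if the machine halts, take two sufficiently long chains of nodes and one pair for each combination of values. The run connects the two marks in $H$. By Lemma~\ref{lem:two}, $T_0$ and $T_1$ are equivalent exactly when the machine does not halt.

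\medskip\noindent\textbf{Part (2).}
Now make every multiplicity $0..*$. A violation of one of the five former multiplicities consists of two distinct links on at most three elements. There are finitely many ways to combine a violation with the pattern of the marking rule, allowing overlaps.

For each combination, add to Layer~2 of both transformations a rule that matches it injectively. The rule adds a $\mathit{stop}$ loop to both $D_{q_h}(h_0)$ and $D_{q_h}(h_1)$, and it matches at most seven elements. On a model with a violation, the two outputs are now identical, because links form a set. On any other model the new rules do not fire, and Part~(1) applies.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Equivalence of Transformations}

\textbf{DSLTrans.} L\'ucio~\cite{lucio} formulates the cutoff approach for positive contracts. He identifies indirect links, negative conditions and global properties as points where it fails. We address a global property in the presence of the first two features. Theorem~\ref{thm:dsltrans}(2) shows that the locality restrictions of F-LNR alone do not suffice for it.

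\textbf{Object-creating queries.} The closest earlier results are those of Hull and Yoshikawa~\cite{hull} and Bonifati et al.~\cite{bonifati}. The latter also duplicate input values and count created objects, in the setting of a single rule. Our constructors resemble ILOG's Skolem terms and the node constructors of Boneva et al.~\cite{boneva}.

\textbf{Transducers.} Engelfriet and Maneth~\cite{em} decide equivalence of deterministic MSO transducers with string or tree outputs on context-free sets of graphs. Boja\'nczyk and Schmude~\cite{bs} obtain partial results for graph outputs of bounded treewidth. Our inputs and outputs have unbounded treewidth, but our conditions are weaker than MSO.

\subsection{Sources of the Proof Techniques}

\textbf{Counting.} Deriving isomorphisms from equal counts goes back to Lov\'asz~\cite{lovasz}. Symmetric structures are a form of the definable structures with atoms studied in~\cite{kklot}. That work asks whether a definable isomorphism exists, whereas we start from arbitrary ones.

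\textbf{Ramsey theory.} The use of Ramsey classes to make a function depend only on types is due to Bodirsky, Pinsker and Tsankov~\cite{bpt}. It is applied to constraint problems in~\cite{kkot,bmm}. Adding relations for small patterns follows Cherlin, Shelah and Shi~\cite{css}. Bounding chains by the size of $C_0$, and representing equivalence classes by vertices, are devices from~\cite{hn}. Lemma~\ref{lem:ramsey} combines them for the product graph of a recursive query.

\textbf{Unravelling and twisting.} The bounded-treewidth argument in Lemma~\ref{lem:types} adapts Courcelle's method for Datalog containment~\cite{courcelle91}. Lemma~\ref{lem:two} is a folklore device, related to the twisted graphs of Cai, F\"urer and Immerman~\cite{cfi}.

\section{Threats to Validity}

\textbf{Internal validity.} The proofs are not mechanized. They use three external results: Theorem~\ref{thm:hn}, decidability of MSO on bounded treewidth, and undecidability of halting for two-counter machines.

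\textbf{External validity.} The decision procedure has not been implemented. We prove no useful bound on its running time and make no claim of practical tractability.

\textbf{Construct validity.} Equivalence here ignores trace links and treats associations as unordered. Attributes have finite domains. The positive results do not cover ambiguous DSLTrans transformations under a semantics that suppresses a firing when a backward link has several candidates.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For constructor transformations with regular paths and monadic recursion, over multiplicities $0..1$, $1..1$ and $0..*$, equivalence has a computable cutoff exactly when the source metamodel is shallow. Counting shows that the outputs determine supports. A Ramsey theorem then turns the resulting isomorphisms into a finite table. On a deep metamodel, isomorphism of outputs can instead test the connectivity of a machine's configuration graph.

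Several questions remain open:
\begin{itemize}
\item \textbf{Quantitative bounds:} the complexity of equivalence and the growth of the least cutoff.
\item \textbf{Richer specifications:} the multiplicity $1..*$, and transitive closures of arbitrary binary queries.
\item \textbf{Deep metamodels in DSLTrans:} which of them have decidable equivalence for unambiguous F-EX transformations.
\end{itemize}

\end{document}
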